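\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\clingo}{\texttt{clingo}}
\newcommand{\clingodl}{\texttt{clingo[dl]}}
\newcommand{\clingolp}{\texttt{clingo[lp]}}
\newcommand{\clingcon}{\texttt{clingcon}}
\newcommand{\HTC}{\ensuremath{\mathrm{HT}_c}}
\newcommand{\AT}{\ensuremath{\mathfrak{T}}}
\newcommand{\TB}{\ensuremath{\mathfrak{B}}}
\newcommand{\TO}{\ensuremath{\mathfrak{O}}}
\newcommand{\TD}{\ensuremath{\mathfrak{D}}}
\newcommand{\TW}{\ensuremath{\mathfrak{W}}}
\newcommand{\TR}{\ensuremath{\mathfrak{R}}}
\newcommand{\TL}{\ensuremath{\mathfrak{L}}}

\title{A Strict Hierarchy of Hybrid ASP Systems\\ under Modular Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid ASP systems differ in the theory that they attach to a logic program.
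Their basic reasoning problems are all NP-complete, and all of them are captured by the logic of Here-and-There with constraints.
We show that modular translations tell them apart.
Suppose that each rule is translated on its own, into a piece whose size is bounded in terms of the size of the rule, where every name counts as one symbol.
Then \clingo, \clingodl, \clingolp, and \clingcon\ form a strictly increasing chain, even if the translation may produce arbitrary formulas of that logic.
We also determine the cost of going down the chain.
Consider programs of size at most $n$ with numerals between $-2$ and $2$, and allow an uncharged background that depends only on $n$.
The least factor by which the rules of a \clingcon-program must grow is of order $n$ for the target \clingo, $n^{2/3}$ for \clingodl, and $n^{1/2}$ for \clingolp, the last two up to a factor $\log n$.
Polynomial constraints over the reals do not lower the exponent $1/2$.
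\end{abstract}

\section{Introduction}\label{sec:introduction}

Answer Set Programming (ASP) with numeric constraints is practiced with a whole family of systems.
Around \clingo\ alone, there are \clingodl\ for difference constraints, \clingolp\ for linear constraints over the reals, and \clingcon\ for linear constraints over the integers~\cite{linear}.
Cabalar, Fandinno, Schaub, and Wanko~\cite{source} gave these systems a common semantics.
Each of them is ASP modulo some structured theory, and its programs are mapped, one rule at a time, into the logic of Here-and-There with constraints (\HTC;~\cite{htc}).
They propose this framework as a means of comparing systems and classifying theories.

The most basic comparison asks whether one theory can do the work of another.
Complexity classes give no answer, since the existence of an answer set is NP-complete for the ground programs of all these systems.
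The usual finer yardstick in non-monotonic reasoning is the existence of a \emph{modular} translation~\cite{gottlob,janhunen}, which treats each rule independently of the others.
This is also what a front end needs when rules arrive over time.
For hybrid ASP, such translations are hard to rule out for two reasons.
A single numeric variable can carry any amount of information from one translated rule to another.
Moreover, stability lets the translated rules check global properties, such as reachability, that none of them can see alone.

We show that the four systems form a strict chain under modular translations of bounded size.
Acyclicity constraints and real constraints with two variables give two further levels (Theorem~\ref{thm:hierarchy}).
The separations hold even when the target is the full logic \HTC, so that neither disjunction, nested implication, nor founded variables can make up for a weaker theory.

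We then measure the gaps.
Let the translation know a bound $n$ on the size of the program, let all numerals in the program lie between $-2$ and $2$, and let a background depending only on $n$ be free.
The least factor by which rules must grow has the following order (Theorem~\ref{thm:overhead}).
\begin{center}
\begin{tabular}{l|ccc}
from $\backslash$ to & \clingo & \clingodl & \clingolp\\ \hline
\clingodl & $\log n$ & $1$ & $1$\\
\clingolp & $n$ & $n^{2/3}$ & $1$\\
\clingcon & $n$ & $n^{2/3}$ & $n^{1/2}$
\end{tabular}
\end{center}
The entries with fractional exponents are exact up to a factor $O(\log n)$, and the others up to a constant factor.
No complexity assumption is used.

\section{Background}\label{sec:background}

We assume infinitely many regular atoms and infinitely many numeric variables, and refer to both as \emph{symbols}.
A \emph{theory atom} has the form
\begin{equation}\label{eq:atom}
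k_1x_1+\dots+k_mx_m\prec k_0,
\end{equation}
where $m\ge1$, the $x_i$ are variables, the \emph{numerals} $k_i$ are integers, and $\prec$ is one of $<,\le,=,\ne,\ge,>$.
The complement $\overline\theta$ of a theory atom $\theta$ has the opposite comparison.
We consider six theories, each given by a domain and a class of atoms.
\begin{center}
\begin{tabular}{llll}
theory & atoms & domain & system\\ \hline
$\AT_0=\TB$ & none & & \clingo\\
$\AT_1=\TO$ & $x-y\prec0$ & $\mathbb R$ & ASP modulo acyclicity~\cite{acyclic}\\
$\AT_2=\TD$ & $x-y\prec k$ and $x\prec k$ & $\mathbb Z$ & \clingodl\\
$\AT_3=\TW$ & \eqref{eq:atom} with $m\le2$ & $\mathbb R$ & \\
$\AT_4=\TR$ & \eqref{eq:atom} & $\mathbb R$ & \clingolp\\
$\AT_5=\TL$ & \eqref{eq:atom} & $\mathbb Z$ & \clingcon
\end{tabular}
\end{center}

A \emph{\AT-program} is a finite set of rules
\[
b_0\leftarrow b_1,\dots,b_l,\neg b_{l+1},\dots,\neg b_m,
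\]
where each $b_i$ is a regular atom or an atom of \AT, and $b_0$ may be $\bot$.
Given an assignment $v$ of domain elements to the variables, let $P_v$ be the ordinary program obtained from $P$ by replacing every theory atom by its truth value under $v$.
An \emph{answer set} of $P$ is a stable model of $P_v$ for some $v$.
These sets are the theory stable models of~\cite{source}, restricted to regular atoms: a witness of a solution in their sense is such an assignment, and the atoms true under an assignment form a solution.
We identify a fact $\theta\leftarrow$ with the atom $\theta$.
A set of such facts has an answer set iff it is satisfiable in the domain of \AT.

An \emph{\HTC-theory over \AT} is a set of formulas built from regular atoms and atoms of \AT\ with $\bot,\wedge,\vee,\to$.
We write $\neg\varphi$ for $\varphi\to\bot$.
A \emph{valuation} is a partial function that maps variables to domain elements and regular atoms to $\mathbf t$.
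Let $h\subseteq t$ be valuations.
The pair $\langle h,t\rangle$ satisfies a regular atom if $h$ defines it.
It satisfies a theory atom if $h$ defines all its variables and makes it true.
The connectives $\bot,\wedge,\vee$ are classical, and $\langle h,t\rangle\models\varphi\to\psi$ if $\langle w,t\rangle\models\varphi$ implies $\langle w,t\rangle\models\psi$ for both $w=h$ and $w=t$.
A valuation $t$ is an \emph{equilibrium model} of $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and no $h\subsetneq t$ satisfies $\langle h,t\rangle\models\Gamma$.
In particular, $t$ leaves undefined all symbols that do not occur in $\Gamma$.

Following~\cite{source}, we regard a program as an \HTC-theory by reading each rule as an implication and adding $\theta\vee\overline\theta$ for each of its theory atoms.
These disjunctions force $h$ to define all variables of the program, so that theory atoms behave as truth constants.
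By Pearce's theorem~\cite{pearce}, the sets of regular atoms defined by the equilibrium models are then exactly the answer sets.

The \emph{size} $|\cdot|$ of a rule, program, or theory is its length, where numerals are written in binary and \emph{each occurrence of a symbol counts as one}.

\section{Modular Translations between Theories}\label{sec:translations}

We first define the translations under study and state the hierarchy.
We then present the property of equilibrium models on which all separations rest.
Proofs are given in the appendix.

\subsection{Translations and their overhead}

A \emph{modular translation} $\tau$ from \AT\ to $\AT'$ consists of a finite \emph{background} $\tau_0$ and a finite set $\tau(r)$ for every \AT-rule $r$.
These are \HTC-theories over $\AT'$, and may in particular be $\AT'$-programs.
A program $P$ is translated to
\[
\tau(P)=\tau_0\cup\bigcup_{r\in P}\tau(r).
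\]
Auxiliary symbols may be shared among the sets $\tau(r)$ in any way.
We do not assume that $\tau$ is computable, nor that it treats alike two rules that differ only in their names.

The translation is \emph{correct} on $P$ if $P$ has an answer set exactly when $\tau(P)$ has an equilibrium model.
A translation into programs is \emph{faithful} on $P$ if the answer sets of $\tau(P)$, restricted to the regular atoms of $P$, are the answer sets of $P$.
We call $\tau$ \emph{bounded} if $|\tau(r)|\le f(|r|)$ for some function $f$.
It has \emph{overhead} $s$ if $|\tau(r)|\le s\cdot|r|$ for all rules $r$.
The background is not charged in either case.

\subsection{The hierarchy}

\begin{theorem}[Main Result]\label{thm:hierarchy}
For $0\le i,j\le5$, the following are equivalent:
\begin{enumerate}
\item $i\le j$;
\item some modular translation from $\AT_i$-programs to $\AT_j$-programs has constant overhead and is faithful on all programs;
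\item some bounded modular translation from $\AT_i$-programs to \HTC-theories over $\AT_j$ is correct on all programs.
\end{enumerate}
\end{theorem}

As an illustration, take the \clingcon-facts $x-2y=0$ and $x-2z=1$.
They are satisfiable over the reals but not over the integers.
A translation to \clingolp\ can notice this by keeping a regular atom for the parity of each variable, and it can treat any fixed modulus in the same way.
However, a chain of $O(\log p)$ facts with small numerals expresses divisibility by any number $p$, and no single fact of the chain reveals $p$.
The theorem implies that no bounded number of auxiliary real variables per fact can keep track of all moduli.

A second example shows the effect of stability.
Translate each \TO-fact $x-y<0$ to the rules
\begin{equation}\label{eq:reach}
\mathit{pred}_y\leftarrow\qquad
\mathit{ok}_x\leftarrow\neg\mathit{pred}_x\qquad
\mathit{ok}_y\leftarrow\mathit{ok}_x\qquad
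\bot\leftarrow\neg\mathit{ok}_y .
\end{equation}
This accepts every acyclic set of such facts and rejects every isolated cycle, however long.
Hence we cannot argue by cutting a segment out of a long path and closing it up, because the segment loses its support.
The translation does fail when a cycle is \emph{added} to a path.
Our proofs therefore only ever add facts to a program.

\subsection{Transplanting parts of equilibrium models}\label{sec:transplant}

A fact is \emph{short} if it is a theory atom with at most three variables, each occurring once, and with numerals in $\{-2,\dots,2\}$.
In this subsection, $\tau$ is a modular translation with $|\tau(r)|\le s$ for all short facts $r$.
By Ramsey's theorem, $\tau$ behaves on a suitable set of variables like a non-ground encoding, whose auxiliary symbols are indexed by the variables of the fact.

\begin{proposition}\label{prop:uniform}
There are an infinite set $U$ of variables, ordered like $\mathbb N$, and $D=O(s)$ \emph{kinds}, such that the following hold for the short facts over $U$.
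\begin{enumerate}
\item Each symbol in their translations has a unique description $\kappa(Y)$ by a kind $\kappa$ and a set $Y\subseteq U$.
The kind determines $|Y|$ and whether the symbol is a variable or a regular atom.
If $\kappa(Y)$ occurs in $\tau(r)$, then all members of $Y$ occur in $r$.
\item If an order-preserving renaming $\rho$ of the variables of $r$ turns $r$ into $r'$, then $\kappa(Y)\mapsto\kappa(\rho Y)$ turns $\tau(r)$ into $\tau(r')$.
\item No symbol $\kappa(Y)$ with $Y\neq\emptyset$ occurs in $\tau_0$.
\end{enumerate}
\end{proposition}

From now on, the programs to be translated consist of short facts over $U$.
The \emph{port} of $x\in U$ consists of all symbols $\kappa(\emptyset)$ and $\kappa(\{x\})$.
It has at most $D$ members.
We use the kinds to compare the values that valuations take on different ports.

A \emph{test} $\varphi$ is a finite set of short facts whose variables are divided into \emph{inputs} and an ordered list of \emph{locals}, such that each fact contains at most one input.
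A \emph{placement} of $\varphi$ at distinct variables $\bar x$ from $U$ substitutes $\bar x$ for the inputs.
For the locals, it substitutes an increasing list of variables from $U$ that come after $\bar x$ and occur nowhere else in the program at hand.

Let $\Gamma$ be the union of the sets $\tau(r)$ over the facts $r$ of a placement.
By Proposition~\ref{prop:uniform}, all placements of $\varphi$ give the same $\Gamma$, up to a renaming that maps ports to ports.
A symbol of $\Gamma$ outside the ports of $\bar x$ is indexed by some local, and so it occurs in no other part of the translated program.
We call such symbols \emph{local}.

The \emph{pattern} of a valuation on $\Gamma$ records which symbols of $\Gamma$ are defined.
For each theory atom of $\Gamma$ whose variables are all defined, it also records whether the left side is less than, equal to, or greater than the right side.
There are at most $6^{|\Gamma|}$ patterns.
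The \emph{cell} of a pattern is the set of those valuations of the ports of $\bar x$ that can be extended, on the local symbols, to a valuation with this pattern.

\begin{proposition}[Transplantation]\label{prop:transplant}
Let $P$ contain a placement of a test $\varphi$, and let $\pi$ be the pattern of some equilibrium model of $\tau(P)$ on this placement.
Let $t'$ be an equilibrium model of $\tau(P')$ whose values on the ports of distinct variables $\bar x'$ lie in the cell of $\pi$.
If $P''$ is obtained from $P'$ by adding a placement of $\varphi$ at $\bar x'$, then $\tau(P'')$ has an equilibrium model.
\end{proposition}

Thus the cells of a correct translation must exclude every situation in which the test would fail.
This gives a counting principle.
Let $\mathcal F$ be a set of tests with one input.
A family $(P_a)_{a\in A}$ is \emph{$\mathcal F$-separated} if
\begin{itemize}
\item each $P_a$ is a satisfiable union of placements of tests from $\mathcal F$, all at one fixed variable $x$, and
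\item for $a\neq b$, some test used in $P_a$ makes $P_b$ unsatisfiable when added at $x$.
\end{itemize}

\begin{proposition}\label{prop:count}
Let $(P_a)_{a\in A}$ be $\mathcal F$-separated with $|P_a|\le n/2$, and let $\tau$ be correct on all sets of short facts of size at most $n$.
Then there are $|A|$ valuations of the port of $x$, no two of which lie in exactly the same cells of the tests in $\mathcal F$.
If membership in these cells is determined by the set of defined symbols and the signs of $H$ affine forms, then
\[
|A|\le 2^D(2H+1)^D .
\]
\end{proposition}

\section{Answer Set Solving modulo a Weaker Theory}\label{sec:overhead}

Practical translations avoid Theorem~\ref{thm:hierarchy} by using a bound on the size of the program, for instance to choose a number of bits per variable.
We now determine what this costs.
A program is \emph{small} if all its numerals lie in $\{-2,\dots,2\}$.

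\begin{theorem}\label{thm:overhead}
Take a source and a target from one row of the following table.
Every modular translation into \HTC-theories that is correct on all small programs of size at most $n$ has at least the overhead in the fourth column.
Some modular translation into programs is faithful on all these programs and has the overhead in the last column.
Its background and its translated rules are computable in time polynomial in $n$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
 & source & target & lower bound & upper bound\\ \hline
(a) & \TO, \TD & \TB & $\Omega(\log n)$ & $O(\log n)$\\
(b) & \TD & \TO & $\Omega(\log n/\log\log n)$ & $O(\log n/\log\log n)$\\
(c) & \TW, \TR, \TL & \TB & $\Omega(n)$ & $O(n)$\\
(d) & \TW, \TR, \TL & \TO & $\Omega(n/\log n)$ & $O(n)$\\
(e) & \TW, \TR, \TL & \TD & $\Omega\big((n^2/\log n)^{1/3}\big)$ & $O\big((n\log n)^{2/3}\big)$\\
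(f) & \TL & \TW, \TR & $\Omega\big((n/\log n)^{1/2}\big)$ & $O\big((n\log n)^{1/2}\big)$\\
(g) & \TR & \TW & $\omega(1)$ & $O\big((n\log n)^{1/2}\big)$
\end{tabular}
\end{center}
\end{theorem}

The table covers all fifteen downward pairs.
Except in row~(g), the two bounds are within a factor $O(\log n)$ of each other.
Rows~(a) and~(c) say that representing variables in binary is optimal when the target is plain ASP.

The fractional exponents come from a product.
A translated fact of size $s$ shares $O(s)$ variables with the rest of the program, and it remains to ask how many bits can be read from each of them.
With real coefficients, a constraint of constant size can double a value, so about $s$ bits can be read.
With difference constraints, reading $\ell$ bits takes numerals of total length about $\ell^2$, so only about $\sqrt s$ bits can be read.
Ignoring logarithms, the demand for $n$ bits gives $s^2\ge n$ for \clingolp\ and $s^{3/2}\ge n$ for \clingodl.

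Integrality is what creates this demand in row~(f).
One integer can pass about $n/\log n$ independent congruence tests, each of size $O(\log n)$.
No test is long enough to read the whole value, and so the tests must find their answers in many different real variables.

The upper bounds follow the same count.
The background guesses a satisfiable list of constraints and stores it in numeric variables.
Each translated atom picks one of these variables, decodes it, and looks itself up.

Multiplication of variables does not help the target in row~(f).
Let a \emph{polynomial atom} have the form $q\prec0$, where $q$ is built from real variables and numerals by sums and products.

\begin{theorem}\label{thm:polynomial}
Every modular translation from \TL\ to \HTC-theories over polynomial atoms that is correct on all small programs of size at most $n$ has overhead $\Omega(\sqrt n/\log n)$.
\end{theorem}

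\section{Discussion}\label{sec:discussion}

The closest earlier work is Janhunen's hierarchy of classes of logic programs under polynomial, faithful, and modular translations~\cite{janhunen}, in the tradition of Gottlob's result on default logic~\cite{gottlob}.
We borrow its yardstick.
That hierarchy varies the form of Boolean rules, whereas ours varies the theory.
For hybrid ASP, many translations are known, among them those from ASP to difference logic~\cite{niemela}, to mixed integer programming~\cite{liu}, and from founded constraints to \clingcon~\cite{flingo}.
The framework of~\cite{source} has since been used to characterize strong equivalence~\cite{strong}, and \clingodl\ has been given a bound-founded semantics~\cite{bound}.
We know of no earlier separation of the three hybrid systems by modular translations, and of no earlier lower bounds on the overhead between them.
Lower bounds from monotone circuits, as in~\cite{bessiere}, address a different requirement, namely that an encoding preserve propagation.

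Several ingredients come from elsewhere.
Proposition~\ref{prop:uniform} is a form of the canonical Ramsey theorem~\cite{erdosrado}.
Without stability, the resulting translations resemble the primitive positive constructions of constraint satisfaction~\cite{wonderland}.
Gluing along equal labels, and handing every part a description of the whole instance, are standard devices in local certification~\cite{korman,goos}.
Counting sign vectors is the usual way of bounding the capacity of real parameters~\cite{goldberg}.
The use of corners in row~(g) follows Chandra, Furst, and Lipton~\cite{cfl}, and the binary encodings in rows~(a) and~(c) are those of~\cite{seshia}.
Proposition~\ref{prop:transplant} is what makes such arguments available for equilibrium models.

The lower bounds have a definite scope.
They do not apply to translations that inspect the whole program, or that spend more symbols on variables with longer names.
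We have not closed the logarithmic gaps in rows~(d)--(f), and we do not know the rate of growth in row~(g).
Nor have we placed two-variable constraints over the integers in the picture.
The proofs of Propositions~\ref{prop:uniform} and~\ref{prop:transplant} make no use of linearity, and so they offer a way of classifying further theories by the shape of their cells.

\begin{thebibliography}{99}\small
\bibitem{wonderland} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker. The wonderland of reflections. \emph{Israel J. Math.} 223, 2018.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{bessiere} C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh. Circuit complexity and decompositions of global constraints. \emph{IJCAI}, 2009.
\bibitem{acyclic} J.~Bomanson, M.~Gebser, T.~Janhunen, B.~Kaufmann, and T.~Schaub. Answer set programming modulo acyclicity. \emph{Fundam. Inform.} 147, 2016.
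\bibitem{bound} P.~Cabalar, J.~Fandinno, N.~R\"uhling, T.~Schaub, et al. Bound-founded semantics for answer set programming with difference constraints: Preliminary report. arXiv:2607.21201, 2026.
\bibitem{source} P.~Cabalar, J.~Fandinno, T.~Schaub, and P.~Wanko. Towards a semantics for hybrid ASP systems. arXiv preprint, August 2021.
\bibitem{strong} P.~Cabalar, J.~Fandinno, T.~Schaub, and P.~Wanko. Strong equivalence in answer set programming with constraints. arXiv:2502.04302, 2025.
\bibitem{htc} P.~Cabalar, R.~Kaminski, M.~Ostrowski, and T.~Schaub. An ASP semantics for default reasoning with constraints. \emph{IJCAI}, 2016.
\bibitem{cfl} A.~Chandra, M.~Furst, and R.~Lipton. Multi-party protocols. \emph{STOC}, 1983.
\bibitem{erdosrado} P.~Erd\H{o}s and R.~Rado. A combinatorial theorem. \emph{J. London Math. Soc.} 25, 1950.
\bibitem{flingo} J.~Fandinno, P.~Cabalar, P.~Wanko, and T.~Schaub. FLINGO -- Instilling ASP expressiveness into linear integer constraints. arXiv:2602.09620, 2026.
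\bibitem{goldberg} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{goos} M.~G\"o\"os and J.~Suomela. Locally checkable proofs in distributed computing. \emph{Theory of Computing} 12, 2016.
\bibitem{gottlob} G.~Gottlob. Translating default logic into standard autoepistemic logic. \emph{J. ACM} 42, 1995.
\bibitem{ramsey} R.~Graham, B.~Rothschild, and J.~Spencer. \emph{Ramsey Theory}, 2nd ed. Wiley, 1990.
\bibitem{janhunen} T.~Janhunen. Some (in)translatability results for normal logic programs and propositional theories. \emph{J. Appl. Non-Classical Logics} 16, 2006.
\bibitem{linear} T.~Janhunen, R.~Kaminski, M.~Ostrowski, T.~Schaub, S.~Schellhorn, and P.~Wanko. Clingo goes linear constraints over reals and integers. \emph{TPLP} 17, 2017.
\bibitem{korman} A.~Korman, S.~Kutten, and D.~Peleg. Proof labeling schemes. \emph{Distributed Computing} 22, 2010.
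\bibitem{splitting} V.~Lifschitz and H.~Turner. Splitting a logic program. \emph{ICLP}, 1994.
\bibitem{liu} G.~Liu, T.~Janhunen, and I.~Niemel\"a. Answer set programming via mixed integer programming. \emph{KR}, 2012.
\bibitem{niemela} I.~Niemel\"a. Stable models and difference logic. \emph{Ann. Math. Artif. Intell.} 53, 2008.
\bibitem{pearce} D.~Pearce. A new logical characterisation of stable models and answer sets. \emph{NMELP'96}, Springer, 1997.
\bibitem{pollackroy} R.~Pollack and M.-F.~Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.
\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{seshia} S.~Seshia and R.~Bryant. Deciding quantifier-free Presburger formulas using parameterized solution bounds. \emph{Log. Methods Comput. Sci.} 1, 2005.
\end{thebibliography}

\appendix
\section{Proofs of results}

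\subsection{Proofs of Propositions~\ref{prop:uniform}--\ref{prop:count}}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Enumerate the variables.
Every short fact has the form $\sigma(\bar\imath)$, where $\sigma$ is one of a constant number of \emph{shapes} and $\bar\imath$ is the increasing tuple of its variables.
Write $\tau(\sigma(\bar\imath))$ as a string, and let $f_{\sigma,k}(\bar\imath)$ be its $k$-th distinct symbol.
Replacing each symbol by its number and its sort gives the \emph{skeleton} of the string.
Since the size is at most $s$, there are finitely many skeletons.

Color each set of six variables by the skeletons of all short facts over it and by the equalities among their symbols.
Ramsey's theorem gives an infinite homogeneous set, which we identify with $\mathbb N$.
On this set, the skeleton depends only on $\sigma$.
Moreover, for any two of the $O(s)$ functions $f_{\sigma,k}$, say $f$ and $f'$, the truth of $f(\bar\imath)=f'(\bar\jmath)$ depends only on the order type of $(\bar\imath,\bar\jmath)$.

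Call an argument position of $f$ \emph{idle} if $f$ agrees on two increasing tuples that differ exactly there.
By homogeneity, $f$ then agrees on all such pairs.
The \emph{support} of $f$ at $\bar\imath$ is the set of entries in positions that are not idle.
The value $f(\bar\imath)$ depends only on the support, because the idle entries can be lowered one at a time, from left to right, to their least possible values.

Now suppose that $f(\bar\imath)=f'(\bar\jmath)$, where all entries are positive multiples of $10$.
We claim that the two supports are equal.
Add $1$ to every idle entry of $\bar\jmath$, which preserves the equation.
If a member of the first support were missing from the second, it would not occur in the new $\bar\jmath$.
Subtracting $1$ from it in $\bar\imath$ would preserve the order type and hence the value of $f$.
Its position would then be idle, a contradiction.
The claim follows by symmetry.

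Conversely, if $f$ and $f'$ agree at one such support $Y$, they agree at every set $Y'$ of $|Y|$ positive multiples of $10$.
Indeed, the gaps leave room for a pair of tuples of the same order type with support $Y'$.
Agreement is therefore an equivalence relation on the functions.
We take its classes as the kinds, and write $\kappa(Y)$ for the common value at support $Y$.
This gives Items~1 and~2 on the positive multiples of $10$.
Since $\tau_0$ is finite, Item~3 holds after finitely many of them are discarded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transplant}]
By induction on formulas, whether $\langle h,t\rangle\models\Gamma$ depends only on the pattern of $t$ and on the set of symbols of $\Gamma$ defined in $h$.

Let $t$ be the given equilibrium model of $\tau(P)$.
Let $\Gamma$ and $\Gamma'$ be the translations of the old and the new placement, so that $\tau(P'')=\tau(P')\cup\Gamma'$.
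The local symbols of $\Gamma'$ do not occur in $\tau(P')$ and are undefined in $t'$.
By the definition of a cell, we can extend $t'$ on these symbols to a valuation $t''$ with pattern $\pi$ on $\Gamma'$.
Then $\langle t'',t''\rangle$ satisfies both $\tau(P')$ and $\Gamma'$.

Suppose that $h\subseteq t''$ and $\langle h,t''\rangle\models\tau(P'')$.
Removing the local symbols of $\Gamma'$ from $h$ gives $h'\subseteq t'$ with $\langle h',t'\rangle\models\tau(P')$.
Since $t'$ is an equilibrium model, $h'=t'$.
Hence $h$ differs from $t''$ only by leaving some local symbols undefined.

Remove the corresponding local symbols of $\Gamma$ from $t$, and call the result $h_0$.
By the opening remark, $\langle h_0,t\rangle\models\Gamma$.
The other formulas of $\tau(P)$ do not contain these symbols, so $\langle h_0,t\rangle$ satisfies them too.
Since $t$ is an equilibrium model, $h_0=t$, and therefore $h=t''$.
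\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By correctness, each $\tau(P_a)$ has an equilibrium model $t_a$.
For $a\neq b$, take a test of $P_a$ that makes $P_b$ unsatisfiable, and let $\pi$ be the pattern of $t_a$ on it.
The values of $t_a$ on the port of $x$ lie in the cell of $\pi$.
Those of $t_b$ do not, for otherwise Proposition~\ref{prop:transplant} would contradict correctness on an unsatisfiable program of size at most $n$.

For the bound, there are at most $2^D$ sets of defined symbols in the port.
Moreover, $H$ affine forms in at most $D$ variables have at most $\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$ sign vectors.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

Here $s$ is a bound on $|\tau(r)|$ for short facts $r$, and $\tau$ is correct on all sets of short facts of size at most $n$.
Short facts have bounded size, so lower bounds on $s$ are lower bounds on the overhead, up to a constant factor.
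We may assume that $n$ is large and $2\le s\le n$.
We write $\varepsilon$ for a positive constant that is small enough for all programs below to have size at most $n/2$.

\begin{proof}[Row (a)]
Let $m=\lfloor\varepsilon n\rfloor$.
Take the test $\{z_1-y<0,\ y-z_2<0\}$ with inputs $z_1,z_2$, and let $P$ consist of its placements at $(x_i,x_{i+1})$ for $1\le i<m$.
This program is satisfiable over both domains, so $\tau(P)$ has an equilibrium model $t$.

The target has no numeric variables, so a port has at most $2^D$ valuations.
If $\lfloor m/2\rfloor>2^D$, then $t$ takes equal values on the ports of $x_i$ and $x_j$ for some even $i<j$.
Proposition~\ref{prop:transplant} lets us copy the test from $(x_{j-1},x_j)$ to $(x_{j-1},x_i)$.
The resulting program is unsatisfiable, because $P$ implies $x_i<x_{j-1}$.
This contradicts correctness, and so $D=\Omega(\log n)$.
\end{proof}

\begin{proof}[Rows (b)--(e)]
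We use tests that force their input $z$ to take a given value $a$.
For source \TD\ and $a\le\varepsilon n$, take
\[
u_0=0,\qquad u_i-u_{i-1}=1\quad(1\le i\le a),\qquad z-u_a=0 .
\]
For the sources \TW, \TR, and \TL, let $a$ have the binary digits $a_1\dots a_\ell$, where $\ell=\lfloor\varepsilon n\rfloor$, and take
\[
u_0=0,\qquad u_i-2u_{i-1}=a_i\quad(1\le i\le\ell),\qquad z-u_\ell=0 .
\]
Let $P_a$ be a single placement of the test for $a$.
These families are separated, with $|A|=\Omega(n)$ in the first case and $|A|=2^{\Omega(n)}$ in the second.
We apply Proposition~\ref{prop:count} to each target.

For target \TB, we have $H=0$ and $\log|A|=O(s)$.
This proves~(c).

For target \TO, cells are invariant under the increasing bijections of $\mathbb R$.
Hence the $H\le D^2$ differences between the variables of the port determine membership, and $\log|A|=O(s\log s)$.
This proves~(b) and~(d).

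For target \TD, add a variable for zero.
A pattern then amounts to a system of inequalities $u-v\le c$ on $N=O(n^2)$ integer variables.
Each $c$ has the form $\pm k$ or $\pm k-1$ for a numeral $k$ of a translated short fact.
By Proposition~\ref{prop:uniform}, these numerals come from one set of total binary length $O(s)$.
View the system as a weighted graph.
If it is satisfiable, an assignment to some of its variables extends to a solution iff it satisfies the inequalities given by the shortest paths among these variables and zero.
It thus suffices to take the forms $u-v-w$, where each of $u,v$ is in the port or is zero, and $w$ is a sum of at most $N$ weights.

To count these sums, let $L=\lceil\sqrt{s\log n}\rceil$.
The numerals with at most $L$ bits and the terms $-1$ contribute an integer of absolute value at most $N2^{L+1}$.
There are $O(s/L)$ longer numerals, and each has a coefficient between $-N$ and $N$.
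Therefore
\[
\log H=O\big(\log n+L+(s/L)\log n\big)=O\big(\log n+\sqrt{s\log n}\big).
\]
Proposition~\ref{prop:count} yields $n=O\big(s\log n+s^{3/2}\sqrt{\log n}\big)$, which proves~(e).
\end{proof}

\begin{proof}[Row (f)]
It suffices to treat target \TR.
Let $Q=\lfloor\varepsilon n\rfloor$.
For a prime $p\le Q$ and $0\le c<p$, write $p$ and $c$ with $\ell=\lfloor\log_2p\rfloor+1$ binary digits $p_1\dots p_\ell$ and $c_1\dots c_\ell$.
The test
\[
u_0=0,\qquad u_i-2u_{i-1}-p_iy=c_i\quad(1\le i\le\ell),\qquad z-u_\ell=0
\]
with input $z$ states that $z=py+c$.
Over the integers, it expresses $z\equiv c\pmod p$.

For each residue $a$ modulo $\prod_{p\le Q}p$, let $P_a$ contain the test for $p$ and $a\bmod p$, for every prime $p\le Q$.
Chebyshev's estimate $\sum_{p\le Q}\log p=\Theta(Q)$ gives $|P_a|=O(Q)$ and $\log|A|=\Omega(n)$.
The family is separated, since distinct residues differ modulo some $p\le Q$.

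There are at most $Q^2$ tests, and the translation of each has size at most $N=O(s\log n)$.
A pattern amounts to a system of at most $2N$ strict or non-strict inequalities $M_i\eta\prec_i b_i(\xi)$, where $\xi$ lists the defined variables of the port, $\eta$ lists the defined local variables, and the $b_i$ are affine.
The cone $\{\lambda\ge0\mid\lambda M=0\}$ is generated by its extreme rays.
These are determined by their supports, so there are at most $2^{2N}$ of them.
By Motzkin's transposition theorem~\cite{schrijver}, the system is solvable in $\eta$ iff $\lambda b(\xi)\ge0$ for each generator $\lambda$, with strict inequality if $\lambda$ involves a strict row.

Hence $H\le Q^2\,6^N\,2^{2N}$ forms determine all cells.
Proposition~\ref{prop:count} yields $n=O(DN)=O(s^2\log n)$.
\end{proof}

\begin{proof}[Row (g)]
Let $m=\lfloor\varepsilon\sqrt n\rfloor$.
Take the test
\[
u_1-z_1=0,\qquad u_2-z_2=0,\qquad u_3-z_3=0,\qquad u_1+u_2-u_3=0
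\]
with inputs $z_1,z_2,z_3$.
Let $P$ contain three chains of short facts that force $x_i=y_i=w_i=i$ for $0\le i\le2m$.
Let it also contain a placement of the test at $(x_i,y_j,w_{i+j})$ for all $1\le i,j\le m$.
Fix an equilibrium model $t$ of $\tau(P)$, and color $(i,j)$ by the pattern of $t$ on the corresponding placement.
This uses at most $6^{4s}$ colors.

If $m$ is large enough in terms of $s$, Gallai's theorem~\cite{ramsey} gives points $(i,j)$, $(i+\delta,j)$, and $(i,j+\delta)$ with $\delta>0$ and a common pattern $\pi$.
The values of $t$ on the ports of each of
\[
(x_i,y_j,w_{i+j}),\qquad(x_{i+\delta},y_j,w_{i+j+\delta}),\qquad(x_i,y_{j+\delta},w_{i+j+\delta})
\]
thus lie in the cell of $\pi$.

Fourier--Motzkin elimination preserves the property of having at most two variables per inequality.
The cell is therefore defined by a conjunction of conditions, each of which concerns the ports of at most two inputs.
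On any two positions, the triple $(x_i,y_j,w_{i+j+\delta})$ agrees with one of the triples above.
Its port values hence lie in the cell as well.
Adding the test there makes $P$ unsatisfiable, and Proposition~\ref{prop:transplant} contradicts correctness.
So $s$ tends to infinity with $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polynomial}]
The proofs of Propositions~\ref{prop:uniform} and~\ref{prop:transplant}, and of the first claim of Proposition~\ref{prop:count}, apply unchanged to polynomial atoms.
We use the family of row~(f) and two known results.
\begin{itemize}
\item \emph{Block elimination}~\cite[Section~14.1]{bpr}.
Given $N$ polynomials of degree at most $s$ in variables $\xi$ and at most $N$ further variables $\eta$, there are $(Ns)^{O(N)}$ polynomials in $\xi$, of degree $s^{O(N)}$, with the following property.
On each connected component of each of their sign conditions, the set of sign vectors that the given polynomials attain as $\eta$ varies is constant.
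\item The sign conditions of $H$ polynomials of degree at most $\Delta$ in at most $D$ real variables have $(O(H\Delta))^D$ connected components in total~\cite{pollackroy}.
\end{itemize}
Apply the first result with $N=O(s\log n)$ to each test and each choice of its defined symbols.
For each set of defined symbols of the port, apply the second result to all polynomials obtained for the choices that agree with it.
Membership in all cells is constant on every component.
Thus $\log|A|=O(DN\log(Ns))$, that is, $n=O(s^2\log^2n)$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

As usual, auxiliary symbols are taken to be fresh, which a renaming can always arrange.

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Item~2 implies Item~3, since programs are \HTC-theories.
A bounded translation has one bound $s$ on short facts for all $n$.
By Section~\ref{app:lower}, this is impossible for $i>j$, so Item~3 implies Item~1.

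To derive Item~2 from Item~1, it suffices to translate each theory to the next.
From \TB\ to \TO\ and from \TW\ to \TR, we take the identity.
It also works from \TO\ to \TD, since finitely many reals can be replaced by their ranks.

From \TD\ to \TW, we keep each rule, and add for each of its atoms $e\prec k$ the constraints
\[
\bot\leftarrow e>k-1,\ e<k\qquad\text{and}\qquad\bot\leftarrow e>k,\ e<k+1 .
\]
Integer assignments satisfy them.
A real assignment that satisfies them has $e\le k-1$, $e=k$, or $e\ge k+1$.
As $e$ is a variable or a difference of two variables, each of these conditions survives rounding all values down.
Hence the same truth values are realized over both domains.

From \TR\ to \TL, we put $z>0$ in the background for a fresh variable $z$, and replace~\eqref{eq:atom} by $k_1x_1+\dots+k_mx_m-k_0z\prec0$.
Dividing an integer assignment by $z$ gives a real one with the same truth values.
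Conversely, every sign vector of finitely many rational affine forms is attained at a rational point, and we take a common denominator for $z$.
\end{proof}

\subsection{Proofs of the upper bounds}

The above translations from \TO\ to \TD, and from \TW\ and \TR\ to \TL, keep programs small.
We may therefore assume that the source is \TD\ or \TL.
Rules that are not small or have size above $n$ are mapped to the empty set.

In every other rule, we replace each occurrence of a theory atom $\theta$ by a private regular atom $p_\theta$.
If $\theta$ is the head, the rule instead becomes a constraint with $\neg p_\theta$ added to its body.
All further rules guess auxiliary atoms through even loops, evaluate Boolean circuits on them, and impose constraints or theory atoms depending on the outcome.
They do not mention the regular atoms of the source program.
By the splitting theorem~\cite{splitting}, the translation is faithful whenever these rules admit exactly those truth values for the atoms $p_\theta$ that arise from an integer assignment.

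It is enough to consider assignments of limited magnitude.
Fixing for each atom whether its left side is less than, equal to, or greater than its right side gives a system of integer inequalities.
For a small \TD-program of size $O(n)$, shortest paths give a solution with values of magnitude $O(n)$.
In general, a solvable system in $m$ integer variables has a solution of magnitude at most $(m+1)\Delta$, where $\Delta$ is the largest absolute subdeterminant of its augmented matrix~\cite[Section~17.1]{schrijver}.
For a small \TL-program of size $O(n)$, Hadamard's inequality gives $\Delta=2^{O(n)}$.

\begin{proof}[Rows (a), (c), and (d)]
Represent each variable by $b$ guessed bits, shared among all rules that contain it.
Compute $p_\theta$ by adders and a comparator, of total size $O(b\,|\theta|)$.
We can take $b=O(\log n)$ for \TD\ and $b=O(n)$ for \TL.
\end{proof}

\begin{proof}[Row (b)]
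Replace each atom $x\prec c$ by $x-o\prec c$ for one common variable $o$, so that solutions can be shifted.
Choose $k=O(\log n/\log\log n)$ such that $k^k$ exceeds a sufficiently large multiple of $n$.
The background states that $\mu_0<\dots<\mu_{k-1}$ for fresh variables $\mu_l$.
A number is represented by $k$ variables, its digits in base $k$.
The value of a digit $u$ is the number of indices $l\ge1$ with $\mu_l\le u$.

For numbers $\bar u$ and $\bar v$, we use three checks.
\emph{Equality} demands $u_i=v_i$ for all $i$.
The other two guess a position $j$ and an index $l$.
They demand $u_i=v_i$ above position $j$, and $u_j=a$ and $v_j=a'$ for private variables $a,a'$.
In addition, \emph{less than} demands $a\le\mu_l$ and $\mu_{l+1}\le a'$.
\emph{Successor} demands $a=\mu_l$ and $a'=\mu_{l+1}$, as well as $u_i=\mu_{k-1}$ and $v_i=\mu_0$ below position $j$.

No condition involves both $j$ and $l$, so each check has size $O(k)$.
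Each check implies the corresponding relation between the represented numbers.
Conversely, it can be passed if that relation holds and all digits equal some $\mu_l$.
For an atom $x-y\prec c$, we obtain $y+c$ by at most two successor checks on private numbers.
We then guess how $x$ compares with $y+c$, check the guess, and set $p_\theta$ accordingly.
\end{proof}

\begin{proof}[Rows (e)--(g)]
First replace the left side of each atom by a fresh variable, and define this variable by facts for the successive partial sums.
This step is faithful and modular, has constant overhead, and leaves only atoms of the form allowed in short facts.
Let $n'=O(n)$ be a power of two that bounds the size of the resulting programs.

An \emph{identifier} is a string of $\log_2n'$ bits.
An \emph{entry} is a string of $b=O(\log n)$ bits that describes such an atom with identifiers, possibly repeated, in place of its variables.
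Given a parameter $e$, let $g=\lceil n'/e\rceil$ and $\ell=eb$.
The background guesses $g$ blocks of $e$ entries each, and an integer of $O(n)$ bits for every identifier.
By a circuit of polynomial size, it checks that all entries are well formed and true for these integers.

A \emph{decoder} ties bits $\beta_1,\dots,\beta_\ell$ to a variable $Z_\ell$, using private variables $Z_0,\dots,Z_{\ell-1}$.
It consists of the fact $Z_0=0$ and, for $1\le i\le\ell$, the rules
\begin{align*}
Z_i-2Z_{i-1}=1&\leftarrow\beta_i & Z_i-2Z_{i-1}=0&\leftarrow\neg\beta_i &&\text{for target \TW,}\\
Z_i-Z_{i-1}=2^{\ell-i}&\leftarrow\beta_i & Z_i-Z_{i-1}=0&\leftarrow\neg\beta_i &&\text{for target \TD.}
\end{align*}
In both cases, it states that $Z_\ell$ has the binary expansion $\beta_1\dots\beta_\ell$.
Its size is $O(\ell)$ for \TW\ and $O(\ell^2)$ for \TD.
The background uses decoders to store its blocks in variables $G_1,\dots,G_g$.

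For an occurrence of a theory atom $\theta$, the translation does the following.
\begin{enumerate}
\item It guesses an identifier for each variable of $\theta$, using regular atoms shared among all rules that contain this variable.
\item It guesses $p_\theta$, and private bits $\beta_1,\dots,\beta_\ell$ tied by a decoder to a private variable $Z_\ell$.
\item It guesses at least one of $g$ private atoms $\mathit{sel}_j$, and imposes $Z_\ell-G_j=0\leftarrow\mathit{sel}_j$.
\item By a circuit of size $O(\ell)$, it checks that one of the $e$ entries in $\beta_1\dots\beta_\ell$ describes $\theta$ if $p_\theta$ holds, and $\overline\theta$ otherwise, with the guessed identifiers.
\end{enumerate}

Suppose that all checks are passed.
The bits $\beta_i$ then spell out a block of the background, so the entry found in Step~4 is true.
Giving each variable the integer of its identifier thus makes every $\theta$ true exactly when $p_\theta$ holds.
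Conversely, given an assignment with values of $O(n)$ bits, give the variables distinct identifiers and list the true one of $\theta$ and $\overline\theta$ for each occurrence.
Filling the remaining places with any true entry passes all checks.

Since $g=O(1+(n\log n)/\ell)$, the overhead is $O((n\log n)/\ell+\ell)$ for \TW\ and $O((n\log n)/\ell+\ell^2)$ for \TD.
Choosing $e$ such that $\ell=\Theta((n\log n)^{1/2})$ or $\ell=\Theta((n\log n)^{1/3})$, respectively, gives the stated bounds.
All constructions in this subsection take time polynomial in $n$.
This completes the proof of Theorem~\ref{thm:overhead}.
\end{proof}

\end{document}
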